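# Computing One-bit Compressive Sensing at the Sharp Threshold of Sign Flips

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-bit compressive sensing estimates the direction of a sparse signal from the signs of noisy Gaussian measurements, some of which may be flipped by an adversary. Guarantees for efficient methods usually describe the effect of the flips only up to constant or logarithmic factors. In this paper, we give an explicit threshold $B(\theta,\varrho)$ on the flipping ratio for every angle $\theta\in(0,\pi/2]$ and noise level $\varrho$. At any fixed ratio below it, a weighted gradient projection (WGP) algorithm recovers all $s$-sparse unit vectors in $\mathbb R^n$ to within $\theta$ from $O(s\ln(en/s))$ measurements. Above it, no efficient statistical query algorithm with the precision of $o(s^2)$ measurements does asymptotically better than $\theta$. Without noise, the optimal loss is an inverse hyperbolic sine, and the optimal angle for a small flipping ratio $\beta$ is $(1.5145\ldots+o(1))\pi\beta$. This improves the bound $2\pi\beta$ stated by Zhou, Luo, Xiu and Li.

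## I. Introduction

Compressive sensing (CS) reconstructs a sparse vector from few linear measurements. In one-bit CS [1], each measurement is reduced to its sign. With noise before the quantizer and errors after it, the observation is

$$c=\mathrm{Diag}(h)\,\mathrm{sgn}(\Phi x+\varepsilon).\tag{1}$$

Here $x\in\mathbb R^n$ is a unit vector with at most $s$ nonzero entries, the rows $a_1,\dots,a_m$ of $\Phi$ are independent standard Gaussian vectors, and $\varepsilon\sim\mathcal N(0,\varrho^2I)$ is independent of $\Phi$. The vector $h\in\{\pm1\}^m$ has at most $k$ negative entries and may depend arbitrarily on $(\Phi,x,\varepsilon)$. We call $\beta:=k/m$ the flipping ratio. We ask how small an efficient algorithm can make the angle $\angle(\hat x,x)$ between its output and the signal.

### A. Related work

**a) Noiseless recovery.** Jacques et al. [2] showed that $\tilde\Theta(s/\delta)$ measurements are necessary and sufficient for error $\delta$, where the tilde hides logarithms. They also introduced binary iterative hard thresholding (BIHT). Its normalized version attains this rate [3], [4].

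**b) Recovery with sign flips.** Plan and Vershynin [5] handled adversarial flips by convex programming. Localization methods reach error $O(\beta)+\delta$ [6], [7]. With $\tilde O(s/\delta)$ measurements, normalized BIHT has uniform error $O(\beta\sqrt{\ln(1/\beta)}+\delta)$ [8], as does an early iterate of the unnormalized version [9]. This dependence on $\beta$ is tight up to logarithms [10]. None of these results identifies the best constant.

The approximation scheme of [11] for learning halfspaces, made proper in [12], gives the angle $(2+\alpha)\pi\beta+\delta$ by the triangle inequality. However, it uses $n^{\mathrm{poly}(1/\alpha)}$ samples.

**c) Noisy recovery with sign flips.** Zhou, Luo, Xiu and Li [13] proposed the model

$$\min_{u,y}\ \|\mathrm{Diag}(c)\Phi u+y-\epsilon\mathbf 1\|^2+\eta\|u\|^2\quad\text{s.t.}\quad\|u\|_0\le s,\ \|y_+\|_0\le k,\tag{2}$$

together with an algorithm, GPSP, that converges to a local minimizer. Their Theorems 4.1 and 5.3 assume $m\gtrsim\delta^{-2}s\ln(n/\delta)$ and a small $\eta$. They state that, with high probability, every normalized local minimizer, and hence the output of GPSP, satisfies

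$$\|\hat x-x\|\le2\sin(\pi\phi),\qquad\phi:=\beta+\varrho/4+\delta.\tag{3}$$

Equivalently, $\angle(\hat x,x)\le2\pi\phi$. This is the bound we improve. We do not rely on it, because it cannot hold for all local minimizers (Remark 4.2).

**d) Computational limits.** Statistical query (SQ) lower bounds [14] are a standard form of evidence for hardness. In [15], they revealed an $s^2$ sample barrier for robust sparse mean estimation and a square-root logarithmic loss in robust mean estimation. Their duality with $L_1$ approximation was developed in [16].

### B. Our contributions

Fix $\theta\in(0,\pi/2]$ and $\varrho\ge0$. Let $t,z,\xi$ be independent standard Gaussian variables, and put $y=\mathrm{sgn}(t\cos\theta+z\sin\theta+\varrho\xi)$. One may think of $t$ as the measurement of a guess at angle $\theta$ from the signal, and of $z$ as the measurement of the missing direction. Define $b(t)>0$ by

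$$\mathbb E\big[yz\,\mathbf 1\{yz>b(t)\}\mid t\big]=\tfrac12\,\mathbb E[yz\mid t].\tag{4}$$

Flipping $y$ whenever $yz>b(t)$ erases its conditional correlation with $z$. We define the cost of this attack and an associated weight by

$$B=B(\theta,\varrho):=\mathbb P\{yz>b(t)\},\qquad W(t):=1/b(t).\tag{5}$$

For a sparsity level $r$ proportional to $s$, we consider the model

$$\min_u\ f(u):=-\frac1m\sum_{i=1}^m\int_0^{c_i\langle a_i,u\rangle}W(t)\,dt\quad\text{s.t.}\quad\|u\|_0\le r,\ \|u\|=1.\tag{6}$$

When $\varrho=0$, these definitions reduce to

$$b(t)^2=t^2\cot^2\theta+\ln4,\qquad B(\theta,0)=\mathbb P\{z^2>t^2\cot^2\theta+\ln4\},\tag{7}$$

so the loss in (6) is a rescaled inverse hyperbolic sine. We prove three results.

i. **An algorithm that reaches the threshold.** If $\beta\le(1-\alpha)B(\theta,\varrho)$ for some $\alpha>0$, then WGP achieves an angle below $\theta$, uniformly over signals and flips (Theorem 4.1). For $\phi\le0.23$, it attains (3) with $\tilde O(s/\phi)$ measurements in place of $\tilde O(s/\delta^2)$. For small $\beta$ and no noise, it lowers the coefficient $2$ to $1.5145\ldots$

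ii. **A matching lower bound.** If $\beta\ge B(\theta,\varrho)$, efficient SQ algorithms with the precision of $o(s^2)$ measurements cannot asymptotically beat $\theta$ (Theorem 5.1). WGP is itself an SQ algorithm, so the whole error curve is optimal in this class.

iii. **A separation from unlimited computation.** For small $\beta$, an inefficient estimator achieves a strictly smaller angle from $O(s\ln(en/s))$ measurements (Theorem 5.2).

Several ideas are borrowed. Matching a loss to a least favorable contamination goes back to Huber [17]. Nonconvex margin losses were used against adversarial labels in [18]. Our lower bound follows the hidden-direction method of [14]–[16]. Cutting a first moment in half, as in (4), also determines the threshold $0.239$ of $\ell_1$ decoding from unquantized data [19], and that number reappears here as $B(\pi/2,0)$.

### C. Organization

Section II collects properties of the projection, the weight and the threshold. Section III gives a descent condition for (6). Section IV presents the algorithm and its guarantee, and Section V studies the limits of reconstruction. Section VI concludes. The proofs are in the appendices.

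## II. Preliminaries

Let $U_j$ be the set of unit vectors with at most $j$ nonzero entries, and let $e_j$ be the $j$th coordinate vector. The vector $w_T$ agrees with $w$ on $T$ and vanishes elsewhere. We write $p$ and $Q$ for the standard Gaussian density and upper tail, and $\chi(X):=\max\{-1,\min\{X,1\}\}$. The letter $C$ denotes absolute constants.

For a slack $\alpha\in(0,1]$, set

$$\gamma:=\frac{\alpha}{30},\qquad r:=\Big\lceil\frac{16s}{\gamma^4}\Big\rceil,\qquad\omega:=\min\{1,\theta+\varrho\},$$

$$\mu:=\frac{\sin\theta}{\sqrt{2\pi(1+\varrho^2)}},\qquad\Lambda:=\ln\Big(1+\frac{\varrho^2}{\sin^2\theta}\Big),\qquad R:=\mathbb E(|W(t)z|-1)_+.$$

### A. Projections

Let $\Pi_r$ keep $r$ entries of largest magnitude and set the others to zero. It is the identity if $r\ge n$. The next lemma adapts the known fact that thresholding at a level $r\gg s$ is nearly nonexpansive [20].

**Lemma 2.1.** *Let $x\in U_s$, $u\in U_r$ and $d\perp u$. Suppose $\|d_T\|\le1$ whenever $T\supseteq\mathrm{supp}(u)$ and $|T|\le3r$. For $\tau>0$, let $u^+$ be $\Pi_r(u+\tau d)$ normalized to unit length. Then*

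$$\|u^+-x\|^2\le(1+\gamma^2/2)\big(\|u-x\|^2-2\tau\langle d,x\rangle+\tau^2\big).\tag{8}$$

### B. Properties of the weight

**Lemma 2.2.** *Equation (4) has a unique positive solution, and (7) holds when $\varrho=0$. The weight $W$ is even, nonincreasing in $|t|$, at most $1$, and $(2/\sin\theta)$-Lipschitz. Moreover,*

$$\frac{\mu}{\sqrt{\Lambda+10}}\le B\le\frac{\mu}{\sqrt{\max\{\Lambda,\ln4\}}},\tag{9}$$

$$\mu\|W\|_\infty\le3B,\qquad R\le1.5B,\qquad\mathbb EW(t)^2\le5\omega.\tag{10}$$

All flips will be controlled by one inequality. For $c,y\in\{\pm1\}$ and $X\in\mathbb R$, the identity $cX-y\chi(X)=(c-y)\chi(X)+c(X-\chi(X))$ gives

$$|cX-y\chi(X)|\le2\cdot\mathbf 1\{c\ne y\}+(|X|-1)_+.\tag{11}$$

Accordingly, for a bounded measurable $V\ge0$, define

$$J_V(\vartheta,\varrho_0):=\mathbb E\big[\mathrm{sgn}(t\cos\vartheta+z\sin\vartheta+\varrho_0\xi)\,\chi(V(t)z)-(|V(t)z|-1)_+\big].\tag{12}$$

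The next lemma shows that $W$ is the best weight at angle $\theta$. The same weight also works at all larger angles and smaller noise levels.

**Lemma 2.3.** *The following statements hold.*

i) *$2B=J_W(\theta,\varrho)=\max_VJ_V(\theta,\varrho)$.*

ii) *$J_W(\vartheta,\varrho_0)\ge2B-6B(1-\sin\vartheta/\sin\theta)_+$ for $0<\vartheta\le\pi/2$ and $0\le\varrho_0\le\varrho$.*

iii) *$B(\cdot,\varrho)$ is continuous and strictly increasing.*

### C. Properties of the threshold

For $0<\beta\le B(\pi/2,\varrho)$, let $\Theta(\beta,\varrho)$ be the solution $\theta$ of $B(\theta,\varrho)=\beta$. Define

$$\kappa_*:=\Big(\int_0^\infty\frac{\lambda^2e^{-\lambda^2/2}}{\sqrt{\lambda^2+\ln4}}\,d\lambda\Big)^{-1}=1.5145\ldots$$

**Theorem 2.1.** *The threshold has the following properties.*

i) *$\sin\theta\le\pi\kappa_*B(\theta,0)\le\theta$. Hence $\Theta(\beta,0)\sim\kappa_*\pi\beta$ as $\beta\to0$.*

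ii) *$B(2\pi\phi,\varrho)\ge1.02\phi-\varrho/4$ for $0<\phi\le0.23$.*

iii) *For fixed $\varrho>0$, $\Theta(\beta,\varrho)\sim2\beta\sqrt{\pi(1+\varrho^2)\ln(1/\beta)}$ as $\beta\to0$.*

## III. Descent Conditions

In this section and the next, the noise in (1) may have any standard deviation $\varrho_0\le\varrho$. For $u\in U_r$, define the negative tangential gradient of $f$ and its restricted norm by

$$G(u):=(I-uu^\top)\frac1m\sum_{i=1}^mc_iW(\langle a_i,u\rangle)a_i,\qquad N(u):=\max_{\substack{T\supseteq\mathrm{supp}(u)\\|T|\le3r}}\|G(u)_T\|.\tag{13}$$

For a failure probability $\nu\in(0,1)$ and a sufficiently large $C$, we assume

$$m\ge\frac{C\omega}{\alpha^2B^2}\Big(\frac{s}{\alpha^4}\ln\frac{en}{s\alpha B}+\ln\frac1\nu\Big).\tag{14}$$

Let $(a,\varepsilon)$ denote a generic row and its noise. Write $y_x:=\mathrm{sgn}(\langle a,x\rangle+\varepsilon)$ and $X_w:=W(\langle a,u\rangle)\langle a,w\rangle$.

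**Lemma 3.1.** *Under (14), the following holds with probability at least $1-\nu$. For all $x\in U_s$, $u\in U_r$ and $w\in U_{3r}$ with $w\perp u$, and for all choices of at most $k$ flips,*

$$\big|\langle G(u),w\rangle-\mathbb E[y_x\chi(X_w)]\big|\le2\beta+R+\alpha B/2.\tag{15}$$

*This remains true if the values of $W$ in (13) are computed with absolute error at most $\alpha B/40$.*

It follows that the negative gradient points toward the signal until the target angle has been passed.

**Theorem 3.1.** *Suppose that (15) holds for all such triples and that $\beta\le(1-\alpha)B$. Let $u\in U_r$ make an angle $\vartheta\le\pi/2$ with $x$, where $\sin\vartheta\ge(1-\alpha/6)\sin\theta$. Then*

$$\langle G(u),x\rangle\ge\gamma N(u)\|u-x\|>0.\tag{16}$$

## IV. Weighted Gradient Projection

The algorithm takes normalized gradient steps of geometrically decreasing length, as in Goffin's subgradient method [21]. An extra Gaussian column, on which the signal vanishes, supplies a starting point orthogonal to the signal.

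**Algorithm 1 (WGP).** The input is $(\Phi,c,s,\theta,\varrho,\alpha)$.

1. Append an independent standard Gaussian column to $\Phi$. Set $u^0=e_{n+1}$, $D_0=\sqrt2$ and $\ell=0$.
2. While $D_\ell\ge2\sin(\theta/2)$, set $d^\ell=G(u^\ell)/N(u^\ell)$, or $d^\ell=0$ if $N(u^\ell)=0$. Compute
$$u^{\ell+1}=\frac{\Pi_r(u^\ell+\gamma D_\ell d^\ell)}{\|\Pi_r(u^\ell+\gamma D_\ell d^\ell)\|},\qquad D_{\ell+1}=\sqrt{1-\gamma^2/2}\;D_\ell,$$
and increase $\ell$ by one.
3. Delete the last entry of $u^\ell$, normalize, and output the result $\hat x$.

### A. Computational complexity analysis

An iteration needs two matrix-vector products and two selections of largest entries. It therefore costs $O(mn)$ operations and $m$ evaluations of $W$. For $\varrho=0$, the weight is explicit. For $\varrho>0$, it is obtained by bisection on the scalar equation (18), within the interval (19). By Lemma 3.1, accuracy $\alpha B/40$ suffices.

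### B. Convergence analysis

The following is our main result.

**Theorem 4.1.** *Let $\theta\in(0,\pi/2]$, $\varrho\ge0$ and $\alpha\in(0,1]$. Suppose that the noise level is at most $\varrho$, that $m$ satisfies (14), and that*

$$k/m\le(1-\alpha)B(\theta,\varrho).$$

*Then WGP stops after $O(\alpha^{-2}\ln(\pi/\theta))$ iterations. With probability at least $1-\nu$, simultaneously for every $x\in U_s$ and every choice of at most $k$ flips,*

$$\angle(\hat x,x)<\theta,\qquad\text{that is,}\qquad\|\hat x-x\|<2\sin(\theta/2).$$

**Corollary 4.1.** *With suitable inputs, WGP has each of the following uniform guarantees with probability at least $1-\nu$.*

i) *The bound (3) holds whenever $\phi\le0.23$ and $m\ge C\phi^{-1}\big(s\ln\frac{en}{s\phi}+\ln\frac1\nu\big)$.*

ii) *For $\varrho=0$, the angle is below $\theta$ whenever $\pi\kappa_*\beta\le(1-\alpha)\sin\theta$ and $m\ge C\alpha^{-6}\theta^{-1}\big(s\ln\frac{en}{s\alpha\theta}+\ln\frac1\nu\big)$.*

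### C. Comparisons with other methods

Table I lists the guarantees for $\varrho=0$ and small $\beta$.

*Table I. Guarantees under adversarial flips.*

| Method | Angle | Measurements |
|---|---|---|
| Localization [6] | $O(\beta)+\delta$ | $\tilde O(s)\,\mathrm{poly}(1/\delta)$ |
| BIHT [8], [9] | $O(\beta\sqrt{\ln(1/\beta)}+\delta)$ | $\tilde O(s/\delta)$ |
| Approximation scheme [12] | $(2+\alpha)\pi\beta+\delta$ | $n^{\mathrm{poly}(1/\alpha)}\mathrm{poly}(1/\delta)$ |
| GPSP, as stated in [13] | $2\pi\beta+\delta$ | $\tilde O(s/\delta^2)$ |
| WGP | $\arcsin((1+\alpha)\kappa_*\pi\beta)+\delta$ | $\tilde O(\alpha^{-6}s/\delta)$ |

**Remark 4.1.** Unlike (3), Theorem 4.1 has no error floor caused by the noise alone. For $k=0$ and $\varrho\le1$, taking $\alpha=1$ in (14) and using (9) gives the angle $\tilde O(s/m+\sqrt{\varrho s/m})$. On the other hand, WGP needs an upper bound on the noise level, and its output has up to $r$ nonzero entries rather than $s$.

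**Remark 4.2.** The assertion of (3) for every local minimizer of (2) is false. Take $s=1$, $x=e_1$, $k<m$, $\epsilon>0$ and any $\eta\ge0$. Minimize (2) subject to $u=\lambda e_2$. The minimum is attained, because a nonnegative quadratic is minimized over finitely many polyhedra.

At $\lambda=0$, an optimal $y$ equals $\epsilon$ on a set $\Gamma$ of $k$ entries and vanishes elsewhere. The derivative in $\lambda$ is then $-2\epsilon\sum_{i\notin\Gamma}c_i\Phi_{i2}$, which is almost surely nonzero. So the minimizer has $\lambda\ne0$. All nearby feasible vectors $u$ have the same support, so it is a local minimizer of (2). It is orthogonal to $x$, which contradicts (3) when $\phi<1/4$.

## V. Limits of Reconstruction Performance

Let $\mathcal P(\beta)$ consist of the signals $x\in U_s$ together with the laws of a single observation $(a,c)$ such that $\mathbb P\{c\ne y_x\}\le\beta$. Here $a\sim\mathcal N(0,I_n)$ and $\varepsilon\sim\mathcal N(0,\varrho^2)$ are independent. Independent samples from such a law follow (1) with flipping ratio at most $\beta+o(1)$, with high probability.

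An SQ algorithm adaptively submits functions $g(a,c)\in[0,1]$ to the oracle $\mathrm{VSTAT}(m)$ [14]. If $\bar g$ is the mean of $g$, the oracle returns a value within $\max\{1/m,\sqrt{\bar g(1-\bar g)/m}\}$ of $\bar g$. This models the precision of $m$ measurements.

**Theorem 5.1.** *Let $\theta\in(0,\pi/2]$ and $\varrho\ge0$.*

i) *Suppose $\beta\le(1-\alpha)B$ and $m\ge Cr(\alpha B)^{-2}\ln(r/(\alpha B))$. Then WGP can be run with $O(n\alpha^{-2}\ln(\pi/\theta))$ queries to $\mathrm{VSTAT}(m)$, and it achieves $\angle(\hat x,x)<\theta$ on all of $\mathcal P(\beta)$.*

ii) *Suppose $\beta\ge B$, $n\ge s^2$, and $1\le m\le s^2/(16j^2)$ for an integer $j\ge2$. Let $\delta\in(0,1)$. For any randomized algorithm making at most $K$ queries to $\mathrm{VSTAT}(m)$, there are a member of $\mathcal P(\beta)$ and a valid oracle such that*

$$\mathbb P\big\{\sin^2\angle(\hat x,x)<(1-\delta)\sin^2\theta\big\}\le\frac{2}{s\delta}+K\Big(\frac2s\Big)^{j-1}.$$

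To interpret this, fix $\varrho$ and $0<\beta<B(\pi/2,\varrho)$. Let $s\to\infty$ with $s^2\le n\le s^{O(1)}$ and $s\ln s\ll m\ll s^2$. Then the best worst-case angle achievable with polynomially many queries tends to exactly $\Theta(\beta,\varrho)$.

For $\beta\ge B(\pi/2,\varrho)$, such algorithms cannot guarantee any fixed positive correlation with $x$. Since $B(\pi/2,0)=0.2390\ldots$, the range $\phi\le0.23$ in Corollary 4.1 cannot be extended to $\phi\le0.24$ for them.

The next result shows that the obstruction is computational. Its proof combines a minimum distance estimator in the style of [22] with Jung's enclosing-ball argument.

**Theorem 5.2.** *Let the noise level be exactly $\varrho$. Suppose $\beta+\delta\le1/2$ and*

$$H:=\sqrt{2(1+\varrho^2)}\,\sin(\pi(\beta+\delta))<1.$$

*If $m\ge C\delta^{-2}(s\ln(en/s)+\ln(1/\nu))$, then some estimator satisfies $\angle(\hat x,x)\le\arcsin H$ with probability at least $1-\nu$, for all $x\in U_s$ and all choices of at most $k$ flips.*

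For small $\beta$ and $\delta\ll\beta$, this angle is about $\sqrt{2(1+\varrho^2)}\,\pi\beta$. Without noise it is below $\Theta$, because $\sqrt2<\kappa_*$. For fixed $\varrho>0$, the ratio of $\Theta$ to it grows like $\sqrt{\ln(1/\beta)}$.

## VI. Conclusion

The curve $B(\theta,\varrho)$ is the cost of hiding a direction from conditional first moments. Inverting the cutoff used by that attack gives a weight that withstands every cheaper attack. This yields an efficient algorithm whose error is asymptotically optimal among efficient SQ algorithms with a subquadratic number of measurements.

The lower bound is proved in the SQ model only. The constants in $r$ and (14) are large and have not been optimized, and no experiments are reported. It remains to determine the exact error under unlimited computation, and the best efficient error when $m\gg s^2$.

## Appendix A. Proofs of All Theorems in Section II

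### A. Proof of Lemma 2.1

Let $S$ be the set of indices kept by $\Pi_r$. Put $T=S\cup\mathrm{supp}(u)\cup\mathrm{supp}(x)$ and $w=u+\tau d_T$. Then $\|w-x\|^2$ is at most the last factor in (8).

We have $\|w_S\|\ge\|w_{\mathrm{supp}(u)}\|\ge\langle w,u\rangle=1$. So $u^+$ is the projection of $w_S$ onto the unit ball, and $\|u^+-x\|\le\|w_S-x\|$. If $r\ge n$, this finishes the proof.

Otherwise, let $I=\mathrm{supp}(x)\setminus S$ and $I'=S\setminus\mathrm{supp}(x)$. Then $|I|/|I'|\le s/r$, so $\|w_I\|^2\le(s/r)\|w_{I'}\|^2$. Since $x_{I'}=0$,

$$\|w_S-x\|^2-\|w-x\|^2\le2\langle(x-w)_I,w_I\rangle+\|w_I\|^2\le2\sqrt{s/r}\,\|w-x\|^2.$$

Finally, $2\sqrt{s/r}\le\gamma^2/2$. ∎

### B. Proof of Lemma 2.2

Put $\sigma^2=\sin^2\theta+\varrho^2$ and $\tilde t=t\cos\theta/\sigma$. For $\lambda>0$, let

$$F_t(\lambda)=F_t^\theta(\lambda):=\mathbb P\{|t\cos\theta+\varrho\xi|<\lambda\sin\theta\mid t\}.$$

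**a) The cutoff.** If $|t\cos\theta+\varrho\xi|<|z|\sin\theta$, then $y=\mathrm{sgn}(z)$. Otherwise, almost surely, $y$ does not depend on the sign of $z$. Given $t$, the variable $yz$ therefore has density $p(\lambda)(1\pm F_t(\lambda))$ at $\pm\lambda$. Hence

$$M(t):=\tfrac12\mathbb E[yz\mid t]=\int_0^\infty\lambda pF_t\,d\lambda=\mathbb E_\xi\,p\Big(\frac{t\cos\theta+\varrho\xi}{\sin\theta}\Big)=p(0)e^{-(\tilde t^2+\Lambda)/2},\tag{17}$$

and $\mathbb EM(t)=\mu$. Equation (4) becomes

$$\int_b^\infty\lambda p(\lambda)(1+F_t(\lambda))\,d\lambda=M(t).\tag{18}$$

Its left side decreases strictly and continuously from $p(0)+M$ to $0$, so there is a unique solution. It satisfies $p(b)\le M\le2p(b)$. Since $F_t$ is nondecreasing, we also have $M\ge2\int_b^\infty\lambda pF_t\,d\lambda\ge2Mp(b)/p(0)$. Together these give

$$\max\{\tilde t^2+\Lambda,\ \ln4\}\le b(t)^2\le\tilde t^2+\Lambda+\ln4.\tag{19}$$

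If $\varrho=0$, then $b\ge|t|\cot\theta$, so $F_t=1$ on $(b,\infty)$. Thus $M=2p(b)$, and $yz>b$ is equivalent to $|z|>b$. This proves (7).

**b) Regularity.** Clearly $b$ is even. We claim that $0\le b'(t)\le2/\sigma$ for $t\ge0$. For $\varrho=0$, this follows from (7).

For $\varrho>0$, rewrite (18) as $p(b)=\int_0^b\lambda pF_t\,d\lambda$. Since $\partial_tF_t\le0$ for $t\ge0$, implicit differentiation gives

$$bp(b)(1+F_t(b))\,b'=-\int_0^b\lambda p\,\partial_tF_t\,d\lambda\in[0,-M'].$$

By (17) and (19), $-M'\le M\tilde t/\sigma\le2p(b)b/\sigma$. This proves the claim. As $b\ge1$ and $\sigma\ge\sin\theta$, the stated properties of $W$ follow.

**c) The estimates.** Let $B_t=\mathbb P\{yz>b\mid t\}$, so that $B_t\ge Q(b)$. The Mills ratio bound $p(b)-bQ(b)\le Q(b)/b$ and (18) give

$$bB_t\le M\le bB_t+2(p(b)-bQ(b))\le(b+2/b)B_t.$$

The first inequality and (19) yield the upper bound in (9).

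By (19), $(b+2/b)^2\le\tilde t^2+\Lambda+9$. Under the probability density $M(t)p(t)/\mu$, the mean of $\tilde t^2$ is $\cos^2\theta/(1+\varrho^2)\le1$. Jensen's inequality now yields the lower bound in (9).

The first estimate in (10) follows from (9), (19) and $\Lambda+10\le9\max\{\Lambda,\ln4\}$. The second follows from

$$R=\mathbb E\frac{2(p(b)-bQ(b))}{b}\le\mathbb E\frac{2Q(b)}{b^2}\le\frac{2B}{\ln4}.$$

For the third, note that $W^2\le\min\{1,2/(1+\tilde t^2)\}$. This settles the case $\omega=1$. If $\omega<1$, then $\theta<1$ and $\mathbb EW^2\le\sqrt{2\pi}\,\sigma/\cos\theta\le5\omega$. ∎

### C. Proof of Lemma 2.3

i) For $y\in\{\pm1\}$, we have $y\chi(X)-(|X|-1)_+=yX-2(yX-1)_+$. Taking $X=W(t)z$ and using (4),

$$J_W(\theta,\varrho)=\mathbb E\big[W(t)(yz-2yz\mathbf 1\{yz>b\})\big]+2B=2B.$$

Now define

$$c^*:=\begin{cases}-y,&yz>b(t),\\ y,&\text{otherwise.}\end{cases}\tag{20}$$

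Then $\mathbb P\{c^*\ne y\}=B$ and $\mathbb E[c^*z\mid t]=0$. By (11), every $V$ satisfies $0=\mathbb E[c^*V(t)z]\ge J_V(\theta,\varrho)-2B$.

ii) Averaging over the sign of $z$ gives

$$J_W(\vartheta,\varrho_0)+R=\mathbb E\big[\chi(W(t)|z|)\,\mathbf 1\{|t\cos\vartheta+\varrho_0\xi|<|z|\sin\vartheta\}\big].\tag{21}$$

Fix $z$, $\xi$ and $\vartheta<\pi/2$. The function $\chi(W(t)|z|)p(t)$ is even and nonincreasing in $|t|$. It is integrated over an interval of fixed length whose center moves away from $0$ as $\varrho_0$ grows. So (21) is nonincreasing in $\varrho_0$, which is also clear when $\vartheta=\pi/2$. We may therefore take $\varrho_0=\varrho$.

Then (21) equals $\mathbb E[\chi(W(t)|z|)F_t^\vartheta(|z|)]$. The probability $F_t^\vartheta(\lambda)$ is nondecreasing in $\vartheta$, because the corresponding interval for $\varrho\xi$ gets longer and its center approaches $0$. This proves the claim for $\vartheta\ge\theta$. For $\vartheta<\theta$, (17) gives

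$$2B-J_W(\vartheta,\varrho)\le\|W\|_\infty\,\mathbb E\big[|z|(F_t^\theta-F_t^\vartheta)(|z|)\big]=2\mu\|W\|_\infty\Big(1-\frac{\sin\vartheta}{\sin\theta}\Big),$$

and (10) completes the argument.

iii) If $\vartheta>\theta$, then $F_t^\vartheta(|z|)>F_t^\theta(|z|)$ with positive probability. So $2B(\vartheta,\varrho)\ge J_W(\vartheta,\varrho)>2B$.

If $\vartheta<\theta$, then i), ii) and $B\le\sin\theta$ give $B-B(\vartheta,\varrho)\le3(\sin\theta-\sin\vartheta)$. This holds for every such pair of angles, so $B(\cdot,\varrho)$ is continuous. ∎

### D. Proof of Theorem 2.1

i) Substituting $S=\sqrt{z^2-\ln4}$ in (7) gives

$$B(\theta,0)=\int_0^\infty\frac{S\,p(S)}{\sqrt{S^2+\ln4}}\,\mathbb P\{|t|<S\tan\theta\}\,dS.$$

Differentiating and putting $S=\lambda\cos\theta$, we obtain

$$\partial_\theta B(\theta,0)=\frac1\pi\int_0^\infty\frac{\lambda^2e^{-\lambda^2/2}}{\sqrt{\lambda^2+(\ln4)/\cos^2\theta}}\,d\lambda.\tag{22}$$

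This lies between $\cos\theta/(\pi\kappa_*)$ and $1/(\pi\kappa_*)$. Integration proves i).

ii) By (22), $B(\cdot,0)$ is concave, with derivative at most $\cos\theta/\sqrt{2\pi\ln4}\le0.34\cos\theta$. Since $B(\pi/2,0)=2Q(\sqrt{\ln4})>0.239$,

$$B(0.46\pi,0)>0.239-0.34\,(1-\sin0.46\pi)>0.236>1.02\times0.23.$$

Concavity gives $B(2\pi\phi,0)\ge1.02\phi$ for $\phi\le0.23$.

It remains to show that $B(\theta,0)-B(\theta,\varrho)\le\varrho/4$. Apply Lemma 2.3 i) with $V$ equal to the noiseless weight, for which $V\le1/\sqrt{\ln4}$. With $g=t\cos\theta+z\sin\theta$, this gives

$$B(\theta,0)-B(\theta,\varrho)\le\mathbb E\big[Q(|g|/\varrho)\,\mathrm{sgn}(g)\chi(Vz)\big]\le\frac{\mathbb E[Q(|g|/\varrho)(z\,\mathrm{sgn}\,g)_+]}{\sqrt{\ln4}}.$$

Write $z=g\sin\theta+g'\cos\theta$, where $g'$ is standard Gaussian and independent of $g$. We have

$$\mathbb EQ(|g|/\varrho)=\frac{\arctan\varrho}{\pi}\le\frac\varrho\pi,\qquad\mathbb E\big[|g|Q(|g|/\varrho)\big]=\frac{1-(1+\varrho^2)^{-1/2}}{\sqrt{2\pi}}\le\frac{\varrho}{2\sqrt{2\pi}}.$$

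The difference is therefore at most $0.34\,\varrho\,\big(\tfrac12\sin\theta+\tfrac1\pi\cos\theta\big)\le\varrho/4$.

iii) As $\theta\to0$, $\Lambda\sim2\ln(1/\theta)$. So (9) gives $B\sim\theta/\big(2\sqrt{\pi(1+\varrho^2)\ln(1/\theta)}\big)$. Inverting this relation proves the claim. ∎

## Appendix B. Proofs of All Theorems in Section III

### A. Proof of Lemma 3.1

Let $\mathbb E_m$ denote the sample average and put $\zeta=\alpha B/40$. By (9), $40\zeta\le\sin\theta\le\omega$. Let $Y_1=y_x\chi(X_w)$ and $Y_2=(|X_w|-1)_+$, so that $\mathbb EY_2=R$. By (11), every choice of flips satisfies

$$|\langle G(u),w\rangle-\mathbb E_mY_1|\le2\beta+\mathbb E_mY_2.$$

We show that $\sum_{i=1}^2|\mathbb E_mY_i-\mathbb EY_i|\le18\zeta$ for all admissible triples $(x,u,w)$.

**a) A fixed triple.** The variables $\langle a,u\rangle$ and $\langle a,w\rangle$ are independent, and $|Y_i|\le|X_w|$. Hence Lemma 2.2 gives $\mathbb E|Y_i|^j\le5\omega\,j!$ for $j\ge2$. Bernstein's inequality [23, Ch. 2] yields

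$$\mathbb P\{|\mathbb E_mY_i-\mathbb EY_i|>\zeta\}\le2e^{-m\zeta^2/(22\omega)}.$$

Also, $\mathbb P\{|\langle a,x\rangle+\varepsilon|\le\zeta\}\le\zeta$. By Chernoff's bound, the empirical frequency of this event exceeds $2\zeta$ with probability at most $e^{-m\zeta/3}$.

**b) A net.** Take a maximal $\zeta^2$-separated set of admissible triples, using the maximum of the three Euclidean distances. A volume argument on each support bounds the logarithm of its size by $Cr\ln(en/(s\zeta))$. By (14), the bounds in a) hold on the whole net with probability at least $1-\nu/2$.

An $m\times j$ Gaussian matrix has norm above $\sqrt m+\sqrt j+\lambda$ with probability at most $e^{-\lambda^2/2}$. A union bound over supports and (14) show that, with probability at least $1-\nu/2$,

$$\mathbb E_m\langle a,v\rangle^2\le4\|v\|^2\quad\text{whenever }\|v\|_0\le6r.\tag{23}$$

**c) All triples.** Let $(x',u',w')$ be a net point within $\zeta^2$ of $(x,u,w)$, and let $X'$ be its variable $X$. By Lemma 2.2, (23) and the Cauchy–Schwarz inequality,

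$$\mathbb E_m|X_w-X'|\le8\zeta^2/\sin\theta+2\zeta^2\le\zeta.$$

If $y_x\ne y_{x'}$, then $|\langle a,x'\rangle+\varepsilon|\le\zeta$ or $|\langle a,x-x'\rangle|>\zeta$. So this occurs for a fraction at most $2\zeta+4\zeta^2\le3\zeta$ of the samples.

Passing to the net point thus changes $\mathbb E_mY_1$ by at most $7\zeta$ and $\mathbb E_mY_2$ by at most $\zeta$. The same bounds hold for $\mathbb E$. The total deviation is at most $2(7\zeta+\zeta)+2\zeta=18\zeta$.

Finally, by (23), errors of size $\zeta$ in the values of $W$ change $\langle G(u),w\rangle$ by at most $2\zeta$. Since $20\zeta=\alpha B/2$, (15) follows. ∎

### B. Proof of Theorem 3.1

Write $x=u\cos\vartheta+v\sin\vartheta$, where $v\in U_{3r}$ and $v\perp u$. Then $\mathbb E[y_x\chi(X_v)]-R=J_W(\vartheta,\varrho_0)$. By Lemma 2.3 ii) and (15),

$$\langle G(u),v\rangle\ge(2-\alpha)B-2(1-\alpha)B-\alpha B/2=\alpha B/2.\tag{24}$$

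In particular, $N(u)>0$. Let $T$ attain the maximum in (13), and put $w=G(u)_T/N(u)$. Since $T\supseteq\mathrm{supp}(u)$, we have $w\perp u$.

The component of $a$ orthogonal to $u$ and $v$ is independent of $(y_x,\langle a,u\rangle)$. Hence $\mathbb E[y_xX_w]=\langle w,v\rangle\mathbb E[y_xX_v]$, and $\mathbb E[y_xX_v]\ge0$ by the calculation in (17). Clipping changes each of these expectations by at most $R$, so

$$\mathbb E[y_x\chi(X_w)]\le\mathbb E[y_x\chi(X_v)]+2R.$$

Applying (15) to both $w$ and $v$, and then (10) and (24), we get

$$N(u)\le\langle G(u),v\rangle+4R+4\beta+\alpha B\le\langle G(u),v\rangle+10B\le\frac{21}{\alpha}\langle G(u),v\rangle.$$

Now $\langle G(u),x\rangle=\sin\vartheta\,\langle G(u),v\rangle$ and $\sin\vartheta\ge\|u-x\|/\sqrt2$. Since $21\sqrt2<30$, (16) follows. ∎

## Appendix C. Proofs of All Theorems in Section IV

### A. Proof of Theorem 4.1

The iteration count follows from $D_\ell\le\sqrt2e^{-\gamma^2\ell/4}$. Extend $x$ by a zero entry and work on the event of Lemma 3.1 in dimension $n+1$. The change of dimension only affects $C$.

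Put $\Delta_\ell=\|u^\ell-x\|$. We prove $\Delta_\ell\le D_\ell$ by induction, starting from $\Delta_0=\sqrt2$. Suppose that $\Delta_\ell\le D_\ell$ and that step $\ell$ is executed. Then $\vartheta=\angle(u^\ell,x)\le\pi/2$. By Lemma 2.1,

$$\Delta_{\ell+1}^2\le(1+\gamma^2/2)A_\ell,\qquad A_\ell:=\Delta_\ell^2-2\gamma D_\ell\langle d^\ell,x\rangle+\gamma^2D_\ell^2.$$

We consider two cases.

- Suppose $\Delta_\ell\ge(1-2\gamma)D_\ell$. Either $\vartheta\ge\theta$, or $\sin\vartheta=\Delta_\ell\cos(\vartheta/2)\ge(1-2\gamma)\sin\theta$. So Theorem 3.1 applies and gives $A_\ell\le\Delta_\ell^2-2\gamma^2D_\ell\Delta_\ell+\gamma^2D_\ell^2$. This is increasing in $\Delta_\ell$ on the range considered, so $A_\ell\le(1-\gamma^2)D_\ell^2$.
- Suppose $\Delta_\ell<(1-2\gamma)D_\ell$. Since $|\langle d^\ell,x\rangle|=|\langle d^\ell,x-u^\ell\rangle|\le\Delta_\ell$, we have $A_\ell\le(\Delta_\ell+\gamma D_\ell)^2\le(1-\gamma^2)D_\ell^2$.

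In both cases, $\Delta_{\ell+1}^2\le(1-\gamma^2/2)D_\ell^2=D_{\ell+1}^2$.

At termination, $\Delta_\ell<2\sin(\theta/2)$, so $\langle u^\ell,x\rangle>\cos\theta\ge0$. Deleting the last entry and normalizing cannot decrease this inner product. ∎

### B. Proof of Corollary 4.1

For i), take $\theta=2\pi\phi$ and $\alpha=1/51$. Theorem 2.1 ii) gives $B\ge\beta+0.02\phi\ge1.02\beta$, so $\beta\le(1-\alpha)B$. Also $\omega\le(2\pi+4)\phi$, so $\omega/B^2\le C/\phi$.

For ii), Theorem 2.1 i) gives $\beta\le(1-\alpha)B$ and $\omega/B^2\le C/\theta$. In both cases Theorem 4.1 applies. ∎

## Appendix D. Proofs of All Theorems in Section V

### A. Proof of Theorem 5.1

**a) The upper bound.** Replace the average in (13) by $\mathbb E[cW(\langle a,u\rangle)a]$. By (11), the bound (15) then holds without the term $\alpha B/2$. It therefore still holds if each coordinate of this expectation is estimated to within $\alpha B/(2\sqrt{3r})$ before $I-uu^\top$ is applied.

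To obtain such an estimate, clip the coordinate of $a$ at $\pm A$, where $A=C\sqrt{\ln(r/(\alpha B))}$. This uses at most half of the allowed error. After rescaling to $[0,1]$, one query gives the clipped mean to within $2A/\sqrt m$, which is at most the other half. The artificial coordinate is integrated out inside each query. The proofs of Theorems 3.1 and 4.1 now apply unchanged.

**b) Hard instances.** Let $q$ be a power of two with $s/2\le q\le s-1$. The assumptions give $(j/q)^2\le1/(4m)$. Identify $q^2$ of the coordinates $2,\dots,n$ with $\mathbb F_q^2$.

Following the design in [24], let $\mathcal V$ consist of the normalized indicator vectors of the graphs of polynomials of degree at most $j$ over $\mathbb F_q$. Then $|\mathcal V|=q^{j+1}$, and distinct members satisfy $0\le\langle v,v'\rangle\le j/q$. Each of the $q^2$ coordinates lies in a fraction $1/q$ of the supports.

For $v\in\mathcal V$, put $x_v=e_1\cos\theta+v\sin\theta\in U_s$. Let $P_v$ be the law of $(a,c^*)$, where $c^*$ is defined by (20) with $t=\langle a,e_1\rangle$ and $z=\langle a,v\rangle$. Its flipping probability is $B$, so it belongs to $\mathcal P(\beta)$.

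The law of $(t,c^*)$ does not depend on $v$. Let $P_0$ give $(t,c)$ this law and make the other coordinates of $a$ independent standard Gaussian variables.

**c) Correlations.** Let $\psi(c\mid t,z)$ and $\psi(c\mid t)$ be the conditional probabilities of the label under $P_v$. Then

$$L_v:=\frac{dP_v}{dP_0}=\frac{\psi(c\mid t,\langle a,v\rangle)}{\psi(c\mid t)}.$$

Since $\psi^2\le\psi$ and the label has two values, $\mathbb E_0L_v^2\le2$.

Expand $L_v$ in the orthonormal Hermite polynomials of $z$, with coefficients $\lambda_i(t,c)$. We have $\lambda_0=1$. Moreover, $\lambda_1=\mathbb E[z\mid t,c^*=c]=0$, because $\mathbb E[z\mid t]=\mathbb E[c^*z\mid t]=0$. Thus $\sum_{i\ge2}\mathbb E_0\lambda_i^2\le1$, and for all $v,v'\in\mathcal V$,

$$0\le\mathbb E_0[(L_v-1)(L_{v'}-1)]=\sum_{i\ge2}\mathbb E_0[\lambda_i^2]\langle v,v'\rangle^i\le\langle v,v'\rangle^2.\tag{25}$$

**d) One query.** Let a query $g$ have means $g_0$ and $g_v$ under $P_0$ and $P_v$. Say that $g$ *exposes* $v$ if $g_0$ is not a valid answer under $P_v$. In that case, $\Delta=|g_v-g_0|$ is positive and

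$$\mathrm{Var}_0(g)\le g_0(1-g_0)\le g_v(1-g_v)+\Delta\le2m\Delta^2.$$

The variance is positive because $P_v\ll P_0$. So $\tilde g=(g-g_0)/\sqrt{\mathrm{Var}_0(g)}$ satisfies $|\mathbb E_0[\tilde g(L_v-1)]|\ge1/\sqrt{2m}$.

Suppose that $g$ exposes $E$ vectors. Sum these inequalities with suitable signs. The Cauchy–Schwarz inequality and (25) give

$$\frac{E^2}{2m}\le E+\frac{E^2}{4m}.$$

Thus $E\le4m\le q^2$, and each query exposes at most a fraction $q^{1-j}$ of $\mathcal V$.

**e) The output.** Let the oracle answer $g_0$ whenever this is valid, and $g_v$ otherwise. Fix the algorithm's random choices and run it with the answers $g_0$. Write its unit output as $\hat x_1e_1+w$, with $w\perp e_1$. The actual run has this same output for all but a fraction $Kq^{1-j}$ of the vectors $v$.

Since $\langle w,v\rangle^2\le\|w_{\mathrm{supp}(v)}\|^2$, the average of $\langle w,v\rangle^2$ over $\mathcal V$ is at most $\|w\|^2/q$. By Markov's inequality, $\langle w,v\rangle^2\le\delta\|w\|^2$ for all but a fraction $1/(q\delta)$ of $\mathcal V$. Outside both exceptional sets,

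$$\langle\hat x,x_v\rangle^2\le\big(|\hat x_1|\cos\theta+\sqrt\delta\,\|w\|\sin\theta\big)^2\le1-(1-\delta)\sin^2\theta.$$

Averaging over the random choices and using $q\ge s/2$ gives a single $v$ with the stated bound. ∎

### B. Proof of Theorem 5.2

For $x\in U_s$ and $w\in U_{2s}$, the event $\{y_x\ne\mathrm{sgn}\langle a,w\rangle\}$ has probability

$$\Psi(x,w):=\frac1\pi\arccos\frac{\langle x,w\rangle}{\sqrt{1+\varrho^2}}.$$

By Sauer's lemma and a count of supports, these events induce at most $(e^2nl/s^2)^{3s}$ patterns on $l\ge2s$ points. Their VC dimension is therefore $D\le Cs\ln(en/s)$.

The VC inequality [23, Ch. 13] bounds all deviations of their empirical frequencies by $C\sqrt{(D+\ln(1/\nu))/m}$, with probability at least $1-\nu$. Under our assumption on $m$, this is at most $\delta$.

On this event, the compact set

$$\mathcal C:=\Big\{x'\in U_s:\ \Big|\tfrac1m\|c-\mathrm{sgn}(\Phi w)\|_0-\Psi(x',w)\Big|\le\beta+\delta\ \text{ for all }w\in U_{2s}\Big\}$$

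contains the true signal. For distinct $x',x''\in\mathcal C$, take $w=(x'-x'')/\|x'-x''\|$. Then

$$\frac2\pi\arcsin\frac{\|x'-x''\|}{2\sqrt{1+\varrho^2}}=\Psi(x'',w)-\Psi(x',w)\le2(\beta+\delta),$$

so $\langle x',x''\rangle\ge1-H^2$.

Let $\bar x$ be the point of least norm in the convex hull of $\mathcal C$. Then $\|\bar x\|^2\ge1-H^2>0$ and $\langle\bar x,x\rangle\ge\|\bar x\|^2$. Hence $\hat x=\bar x/\|\bar x\|$ satisfies $\langle\hat x,x\rangle\ge\sqrt{1-H^2}$. ∎
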